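# An $\tilde\Omega(n^{5/3}\sqrt T)$ Long-Horizon Regret Lower Bound for Online Influence Maximization with Node-Level Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much an online influence maximization algorithm loses by observing activated nodes instead of transmitting edges under the independent cascade model. Both kinds of feedback admit regret of order $\sqrt T$, and it has been unclear whether they differ in their dependence on the number of nodes $n$. We show that they do. For large $n$, seed budget $\ln^4n\le K\le n^{1/3}$ and horizon $T\ge n^{16}$, every algorithm with node-level feedback has worst-case regret $\Omega(n^{3/2}\sqrt{KT}/\ln^2n)$ against the optimal seed set. This reaches $\tilde\Omega(n^{5/3}\sqrt T)$, and it holds although any node may be seeded. For edge probabilities bounded away from $0$ and $1$, sufficiently long horizons and unlimited computation, we show that the bound is tight up to powers of $\ln n$. Under the same conditions, edge-level feedback allows regret $O(n^{3/2}\sqrt{T\ln n})$ for every budget.

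## 1 Introduction

Influence maximization is the problem of choosing $K$ *seeds* in a social network so that a cascade started from them reaches as many nodes as possible. The *independent cascade* (IC) model of Kempe, Kleinberg, and Tardos (2003) describes such cascades by one probability per edge. When these probabilities must be learned from the cascades themselves over $T$ rounds, the problem is called *online influence maximization* (OIM).

With *edge-level feedback*, the learner sees which activation attempts succeed. With *node-level feedback*, it sees only who becomes active and when. Zhang, Chen, Sun, and Zhang (2022) gave an $\tilde O(n^{7/2}\sqrt T/\gamma)$ regret bound for the latter, where $\gamma$ lower-bounds the probability that a node resists all its in-neighbors. They noted that this is within a factor $n^{1/2}/\gamma$ of the edge-level bound of Wang and Chen (2017), and asked whether $\gamma$ can be removed. A comparison of upper bounds leaves open whether node-level feedback costs anything at all.

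| Feedback | Regret | Conditions | Reference |
|---|---|---|---|
| Edge-level | $\tilde O(n^3\sqrt T)$ | | Wang and Chen (2017) |
| Edge-level | $\tilde O(n^2\sqrt T)$ | leading term | Perrault et al. (2020), Liu et al. (2022) |
| Node-level | $\tilde O(n^{7/2}\sqrt T/\gamma)$ | pair oracle | Zhang et al. (2022) |
| **Node-level** | $\Omega(n^{3/2}\sqrt{KT}/\ln^2n)$ | $\ln^4n\le K\le n^{1/3}$, $T\ge n^{16}$ | **Theorem 1** |
| Node-level | $O(n^{3/2}\sqrt{KT\ln n})$ | probabilities in $[\kappa,1-\kappa]$, large $T$ | Theorem 2 |
| Edge-level | $O(n^{3/2}\sqrt{T\ln n})$ | probabilities in $[\kappa,1-\kappa]$, large $T$ | Theorem 2 |

*Table 1: Worst-case regret under the IC model, with exact offline optimization.*

**Our contribution.** Our main result is the lower bound in Table 1. At $K=\lfloor n^{1/3}\rfloor$, it shows that a $\gamma$-free version of the bound of Zhang et al. cannot have an exponent of $n$ below $5/3$. This exceeds the exponent $3/2$ of an $n$-armed bandit with rewards in $[0,n]$.

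The difficulty is that the learner may seed any node, including those that a hard instance uses to amplify small differences. We replace the usual amplifying hub by a nearly critical random graph in which no single node is worth seeding. We then hide the unknown parameters in its fluctuations, by releasing their effect over many time steps through a code with many disjoint recovery sets.

To calibrate the lower bound, we also prove two asymptotic upper bounds. They show that at long horizons it is nearly tight, and that node-level feedback costs a factor $\tilde\Omega(n^{1/6})$ in the worst case.

**Related work.** Edge-level OIM was analyzed by Wang and Chen (2017) and Wen et al. (2017). The bound $\tilde O(n\sqrt{|E|T})$ comes from the analysis of Perrault et al. (2020) for a budgeted variant; see also Liu et al. (2022). Node-level feedback goes back to Vaswani, Lakshmanan, and Schmidt (2015). Besides Zhang et al. (2022), $\sqrt T$ bounds were obtained by Yang and Truong (2021) for the IC model and by Li et al. (2020) for the linear threshold model. We know of no earlier lower bound that separates the two kinds of feedback in this problem.

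Several of our tools are borrowed. Parities along the lines of a grid are a standard construction of private information retrieval codes (Fazeli, Vardy, and Yaakobi 2015; Asi and Yaakobi 2019). Moment-matched priors for the $\ell_1$ norm are due to Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011). The preprint arXiv:2612.11476 uses such product priors for optimal-value estimation in linear bandits, and our Lemma 5 is a counterpart for cascades. Our upper bounds use reverse reachable sets (Borgs et al. 2014), Le Cam's one-step estimator, and phased elimination with optimal design (Lattimore and Szepesvári 2020).

## 2 Preliminaries

### 2.1 Notations

We write $[d]=\{1,\dots,d\}$. For a positive semidefinite matrix $M$ with pseudoinverse $M^+$ and a vector $y$ in its range, let
$$\|y\|_{M^+}^2=y^\top M^+y=\sup_\eta\,\big(2\langle y,\eta\rangle-\eta^\top M\eta\big).$$
This is convex and nonincreasing in $M$. It is also the least $C\ge0$ such that $\langle y,\eta\rangle^2\le C\,\eta^\top M\eta$ for all $\eta$.

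### 2.2 Social Network

A network consists of a directed graph $G=(V,E)$ on $n\ge2$ nodes and a probability $p(e)$ for each edge. The *weight* of $e$ is $\theta(e)=-\ln(1-p(e))\ge p(e)$. Every $p\in[\kappa,1-\kappa]^E$ satisfies Assumption 1 of Zhang et al. (2022) with $\gamma=\kappa^n$.

### 2.3 Offline Influence Maximization

Each edge $e$ is independently *live* with probability $p(e)$, and *dead* otherwise. A node is activated at time $\tau$ if its distance from the seed set $S$ along live edges is $\tau$. Let $A$ be the final active set. The spread $\sigma(S)=\mathbf E|A|$ is monotone and submodular (Kempe, Kleinberg, and Tardos 2003).

Equivalently, every inactive node with edges from nodes activated at time $\tau$ undergoes a *trial*. The *hazard* $H$ of the trial is the total weight of those edges. Given the past, trials fail independently, each with probability $e^{-H}$. A success activates the node at time $\tau+1$.

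### 2.4 Online Influence Maximization

The learner knows $G$, $K$, $T$ and the range of the probabilities, and may randomize. In round $t$ it chooses any $S_t\subseteq V$ with $|S_t|\le K$, and a fresh cascade is run. Node-level feedback consists of all activation times. Edge-level feedback consists of the states of all edges leaving active nodes.

The *gap* of $S$ is $\max_{|S'|\le K}\sigma(S')-\sigma(S)$. The regret $R(T)$ is the expected sum of the gaps of $S_1,\dots,S_T$. This is the regret of Zhang et al. (2022) with $\alpha=\beta=1$.

## 3 Hard Instances under the IC Model

We first explain the idea informally. The aim is to embed a linear bandit with $\Theta(n)$ parameters, $2^{\Theta(K)}$ actions and noise of standard deviation about $n$. However, adding a node to an optimal seed set gains at most $n/K$, so the noise cannot come from one hub of marginal value $n$.

We use a *reservoir* in which about $K$ nodes are activated per step, each worth about $n/K$. One step supplies variance $n^2/K$, so about $K$ steps are needed. Since timestamps let the learner inspect each step separately, a parameter must act evenly on all of these steps. Giving it a private node for each step would leave room for only $n/K$ parameters. The code below needs only a constant number of nodes per parameter.

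In the lower bound, $n$ is sufficiently large and $\ln^4n\le K\le n^{1/3}$. Set
$$N=\lfloor n/20\rfloor,\qquad d=K-1,\qquad L=\lfloor K/\ln^2n\rfloor,\qquad \omega=1-1/L.$$
By Bertrand's postulate, choose a prime $q$ with $N/4\le Kq^2\le N$. Then $q\ge n^{1/3}/10\ge L+1$. A *line* is a line of $\mathbb F_q^2$ with slope in $\{0,\dots,L\}$. Let $\lambda_\ell(a)$ be the line of slope $\ell$ through $a$.

The unknown parameter $\phi$ consists of a vector $\phi_a\in[-\epsilon,\epsilon]^d$ for each $a\in\mathbb F_q^2$, where $\epsilon\le n^{-8}$ is fixed later. An edge is *strong* if its probability is $1-n^{-8}$.

*Code nodes.* For each $i\in[d]$ and $s\in\{\pm1\}$ there is a block $C_{i,s}$. Its nodes $u$ carry real labels $\xi_u$. It contains:

- a *point node* for each $a$, with label $-s\phi_{a,i}$;
- a *parity node* for each line $\lambda$, with label $s\sum_{a\in\lambda}\phi_{a,i}$;
- a *reserve node* for each $a$, with label $-sL\phi_{a,i}$.

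Write $\xi(X)=\sum_{u\in X}\xi_u$. Every point lies on $L+1$ lines, so $\xi(C_{i,s})=0$.

*Clocks.* For each $a$ there is a path $c_{a,0}\to\dots\to c_{a,L+1}$ of strong edges. For $0\le\ell\le L$, the node $c_{a,\ell}$ has strong edges to the parity node and the $q$ point nodes of $\lambda_\ell(a)$ in every block. The node $c_{a,L+1}$ has strong edges to all code nodes except the reserve nodes of $a$.

*Gates.* For each $i$ and $s$, a node $g_{i,s}$ has strong edges to all of $C_{i,-s}$.

*Slots.* There are $K$ slots: the set $\{c_{a,0}:a\in\mathbb F_q^2\}$ and the pairs $\{g_{i,+1},g_{i,-1}\}$. Each slot has $B=\lfloor N/K\rfloor$ private *bonus nodes*, which receive strong edges from every member of the slot.

*Reservoir and audience.* An *igniter* receives a strong edge from every $c_{a,0}$. There are $N$ reservoir nodes and $N$ audience nodes, with the following edges.

| From | To | Weight |
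|---|---|---|
| igniter | every reservoir node | $4K/N$ |
| code node $u$ | every reservoir node | $n^{-2}+\xi_u$ |
| reservoir node | every other reservoir node | $\omega/N$ |
| reservoir node | every audience node | $1/(40KL)$ |

There are at most $6N$ code nodes, $N$ clock nodes and $N$ bonus nodes. The total is at most $10N+2K\le n$, and we pad with isolated nodes. Since $|\xi_u|\le n\epsilon$, every weight leaving a code node lies in $[n^{-2}/2,\,2n^{-2}]$. All probabilities lie in $[n^{-8},1-n^{-8}]$.

A seed set is *legal* if it has one node in each slot. Legal sets have the form
$$S(a,x)=\{c_{a,0}\}\cup\{g_{i,x_i}:i\in[d]\},\qquad x\in\{\pm1\}^d.$$
A round is *regular* if all strong edges are live, which has probability at least $1-n^{-6}$.

**Lemma 1.** *In a regular round with seeds $S(a,x)$, let $X_\tau$ be the set of code nodes activated at time $\tau$. As linear forms in $\phi$,*
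$$\xi(X_\tau)=\begin{cases}\langle x,\phi_a\rangle,&2\le\tau\le L+1,\\ 0,&\text{otherwise.}\end{cases}$$
*Exactly $d$ code nodes remain inactive.*

*Proof.* The block $C_{i,-x_i}$ is activated entirely at time $1$ and contributes zero. Now consider $C_{i,x_i}$.

At time $1$, the parity and point nodes of $\lambda_0(a)$ are activated, and their labels cancel. For $1\le\ell\le L$, the parity node of $\lambda_\ell(a)$ and all its points except $a$ are activated at time $\ell+1$, because lines through $a$ meet only at $a$. Their labels sum to $x_i\phi_{a,i}$.

At time $L+2$, everything else is activated except the reserve node of $a$. These labels sum to $0-Lx_i\phi_{a,i}+Lx_i\phi_{a,i}=0$. ∎

## 4 Regret Analysis

We need four further lemmas. The first says that the reservoir stays active for $L$ steps. Let $Y_\tau$ be the number of reservoir nodes activated at time $\tau$.

**Lemma 2.** *Let $4K\le Q\le4800K$. Suppose that no reservoir node is a seed, and that the outside in-neighbors of the reservoir follow a fixed schedule. Suppose that they send each reservoir node the same weight: none at time $0$, at least $Q/N$ at time $1$, and at most $2Q/N$ in total. Then, with probability at least $1-n^{-2}$, we have $Y_\tau\ge Q/120$ for all $2\le\tau\le L+1$.*

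The second says that the reservoir amplifies. Let $F(h)$ be the expected final number of active reservoir and audience nodes, when none of them is a seed and each reservoir node receives total weight $h$ from outside. Final sets do not depend on timing, so $F$ is well defined.

**Lemma 3.** *For $h\ge0$ we have $0\le F'(h)\le n^2$, and seeding one reservoir node adds $F'(h)/N$ to the expectation. For $h\in[4K/N,8K/N]$,*
$$\frac{N^2}{19200K}\le F'(h)\le\frac{N^2}{2K}.$$

Both are proved in Appendix A. They give the following description of the rewards, proved in Appendix B.

**Lemma 4.** *(a) Every illegal set of at most $K$ seeds has gap at least $1$.*

*(b) If $\Delta=\langle x,\phi_a\rangle-\langle x',\phi_{a'}\rangle\ge\epsilon$, then $\sigma(S(a,x))-\sigma(S(a',x'))\ge LN^2\Delta/(20000K)$.*

The learner must therefore find a point $a$ with large $\|\phi_a\|_1$. We make this hard with the following result.

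**Fact** (Cai and Low 2011, Lemma 1 and the remark following it). *There is an absolute constant $c_1>0$ such that, for every even $k\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose first $k$ moments agree and for which*
$$\delta:=\int|t|\,d\nu_1-\int|t|\,d\nu_0\ge c_1/k.$$

Fix an algorithm. Under $\Pr_0$, all $\phi_{a,i}/\epsilon$ are drawn independently from $\nu_0$ and the algorithm is then run. The law $\Pr_a$ is the same, except that the $d$ coordinates of $\phi_a/\epsilon$ are drawn from $\nu_1$.

We next measure what the learner observes about $\phi_a$. Consider any time step of any round, and let $X$ be the set of newly activated code nodes. Write
$$\xi(X)=\sum_{a,i}b_{a,i}(X)\,\phi_{a,i},\qquad\text{where }|b_{a,i}(X)|\le2(L+1).$$
Every inactive reservoir node has hazard $H^0+\xi(X)$, where $H^0$ is its hazard at $\phi=0$. The *charge* of this step to $a$ is $N\max_i b_{a,i}(X)^2/H^0$, or zero if $X$ is empty. Let $J_a$ be the total charge to $a$ over all $T$ rounds. It is a function of the observed history. The next lemma is proved in Appendix C.

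**Lemma 5.** *Let $I>0$ and $\epsilon=1/\sqrt{32I}\le n^{-8}$. Every event $\mathcal E\subseteq\{J_a\le I\}$ determined by the history satisfies $|\Pr_0[\mathcal E]-\Pr_a[\mathcal E]|\le4d\,2^{-k}$.*

We can now prove the main result.

**Theorem 1.** *There are absolute constants $c_0>0$ and $n_0$ with the following property. For all integers $n\ge n_0$ and $\ln^4n\le K\le n^{1/3}$, there is a graph on $n$ nodes such that, for every $T\ge n^{16}$ and every algorithm with node-level feedback, some $p\in[n^{-8},1-n^{-8}]^E$ gives*
$$R(T)\ge c_0\,\frac{n^{3/2}\sqrt{KT}}{\ln^2n}.$$

*Proof.* Let $k$ be the least even integer with $2^k\ge40d$, so that $\delta=\Omega(1/\ln n)$. Set
$$\bar J=\frac{63\,TLN^2}{Kq^2},\qquad I=20\bar J,\qquad\epsilon=\frac1{\sqrt{32I}}.$$
Since $N/4\le Kq^2\le N$, we have $\epsilon\le T^{-1/2}\le n^{-8}$ and $\epsilon=\Omega(1/\sqrt{TLN})$.

Suppose that the expected number of illegal rounds under $\Pr_0$ exceeds $T/n^6$. By Lemma 4(a), the average regret is then at least $T/n^6\ge n^2\sqrt T$, and we are done. Assume otherwise.

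We first bound the charges. In a legal regular round, Lemma 1 shows that only the played point is charged, by $N/H^0$ at each time $2\le\tau\le L+1$. At these times $H^0\ge\max\{n^{-2},Y_\tau/(2N)\}$. Lemma 2 applies with $Q=4K$, because code nodes send total weight at most $2/n$. The expected charge of the round is thus at most
$$LN\left(\frac{60N}{K}+n^{-2}\cdot n^2\right)\le\frac{61LN^2}{K}.$$

In an arbitrary round, the total charge to all points is at most
$$q^2\cdot n\cdot N\cdot4(L+1)^2n^2\le n^6.$$
Irregular rounds and illegal rounds therefore contribute at most $T$ each in expectation. Hence $\sum_a\mathbf E_0J_a\le q^2\bar J$.

Let $t_a$ count the rounds in which a set of the form $S(a,x)$ is played. By averaging, some $a$ satisfies
$$\frac{\mathbf E_0J_a}{\bar J}+\frac{q^2\,\mathbf E_0t_a}{T}\le2.$$
Fix this $a$ and let $\mathcal E=\{J_a\le I,\ t_a\le T/2\}$. Markov's inequality gives $\Pr_0[\mathcal E]\ge0.9-4/q^2\ge0.8$. Lemma 5 then gives $\Pr_a[\mathcal E]\ge0.7$.

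By Hoeffding's inequality, under $\Pr_a$ every $\|\phi_{a'}\|_1$ is within $\epsilon d\delta/4$ of its mean, except with probability $2q^2e^{-d\delta^2/8}$. This is at most $0.1$ because $d\delta^2=\Omega(\ln^2n)$. In that case
$$\|\phi_a\|_1-\max_{a'\ne a}\|\phi_{a'}\|_1\ge\epsilon d\delta/2\ge\epsilon.$$
Choose $x$ with $\langle x,\phi_a\rangle=\|\phi_a\|_1$. By Lemma 4, every round not counted by $t_a$ has gap at least $\min\{1,\Gamma\}$, where
$$\Gamma=\frac{LN^2\epsilon d\delta}{40000K}=\Omega\left(\delta N^{3/2}\sqrt{\frac LT}\right)=\Omega\left(\frac{n^{3/2}}{\ln^2n}\sqrt{\frac KT}\right).$$
With probability at least $0.6$, this holds together with $\mathcal E$. The average regret under $\Pr_a$ is therefore at least $0.3\,T\min\{1,\Gamma\}$. Some $\phi$ attains at least the average. Since $T\ge n^{3/2}\sqrt{KT}$, the theorem follows. ∎

We compare Theorem 1 with the following upper bounds, proved in Appendix D.

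**Theorem 2.** *There is an absolute constant $C_0$ with the following property. For every $G$, $1\le K\le n$ and $\kappa\in(0,1/2)$, there are a threshold $T_0(G,K,\kappa)$ and computationally unrestricted algorithms such that, for all $T\ge T_0$ and $p\in[\kappa,1-\kappa]^E$,*
$$R(T)\le\begin{cases}C_0\,n^{3/2}\sqrt{KT\ln n}&\text{with node-level feedback,}\\ C_0\,n^{3/2}\sqrt{T\ln n}&\text{with edge-level feedback.}\end{cases}$$

Take $\kappa=n^{-8}$ and $T$ sufficiently large in terms of $n$. For $\ln^4n\le K\le n^{1/3}$, the node-level minimax regret over $n$-node graphs is then $n^{3/2}\sqrt{KT}$ up to powers of $\ln n$. It exceeds the edge-level minimax regret by a factor $\Omega(\sqrt K/\ln^{5/2}n)$.

The hard instances satisfy Assumption 1 of Zhang et al. with $\gamma=n^{-8n}$, which does not depend on $T$. Any node-level guarantee $f(n)\sqrt T+o(\sqrt T)$ that holds for all budgets and all $\gamma$ must therefore have $f(n)=\Omega(n^{5/3}/\ln^2n)$. This is so even if the lower-order term depends arbitrarily on $\gamma$.

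## 5 Conclusion

We have shown that, in the worst case and at long horizons, node-level feedback is polynomially weaker than edge-level feedback under the IC model. We have also determined the long-horizon node-level rate, up to logarithmic factors, for budgets between $\ln^4n$ and $n^{1/3}$.

Several questions remain. We do not know whether larger budgets force an exponent above $5/3$; Theorem 2 bounds it by $2$. Our instances have large in-degrees and very small $\gamma$, so the rate for constant $\gamma$ is not settled here. Finally, the lower bound concerns the exact optimum and does not apply to $(1-1/e)$-scaled regret.

# Appendix

## A Proofs of Lemmas 2 and 3

Let $Y$ be the final number of active reservoir nodes.

### A.1 Proof of Lemma 2

**Step 1: Few nodes are used up.** Let $y=\lfloor N/L\rfloor$. Expose the edges entering the reservoir from outside. Then process the active reservoir nodes one at a time, exposing their edges to undiscovered reservoir nodes.

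To realize this, give each reservoir node one external coin and a sequence of independent coins of weight $\omega/N$. The $j$th coin represents the edge from the $j$th processed node. If $Y>y$, then more than $y$ nodes have a success among their external coin and their first $y$ other coins.

The number of such nodes is binomial. Since $KL^2\le n/\ln^4n$, its mean is at most
$$2Q+\omega y\le y-y/(2L).$$
Bernstein's inequality gives $\Pr[Y>y]\le e^{-y/(8L^2)}=e^{-\Omega(\ln^6n)}$.

**Step 2: The generations stay large.** Let $D_\tau$ be the event that at most $y$ reservoir nodes are active by time $\tau$. These events decrease with $\tau$. We use the inequality $1-e^{-t}\ge\omega t$ for $0\le t\le1/L$.

The variable $Y_2$ is binomial with mean at least $\omega Q$. Given a past in $D_\tau$, the variable $Y_{\tau+1}$ is binomial with mean at least
$$\omega N\big(1-e^{-\omega Y_\tau/N}\big)\ge\omega^3Y_\tau.$$
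A binomial variable $W$ satisfies $\mathbf Ee^{-tW}\le\exp(-(1-e^{-t})\mathbf EW)$. Thus, for $0\le t\le1/L$,
$$\mathbf E\big[e^{-tY_{\tau+1}}\mathbf 1_{D_{\tau+1}}\big]\le\mathbf E\big[e^{-\omega^4tY_\tau}\mathbf 1_{D_\tau}\big].$$
For large $n$ we have $\omega^{4L}\ge1/60$. Iterating gives $\mathbf E[e^{-Y_\tau/L}\mathbf 1_{D_\tau}]\le e^{-Q/(60L)}$ for $2\le\tau\le L+1$. By Markov's inequality,
$$\Pr[Y_\tau<Q/120,\ D_\tau]\le e^{-Q/(120L)}=e^{-\Omega(\ln^2n)}.$$
A union bound over $\tau$, together with Step 1, finishes the proof. ∎

### A.2 Proof of Lemma 3

For a reservoir or audience node $w$, let $U_w$ be the set of reservoir nodes with a live path to $w$, allowing paths of length zero. Then
$$F(h)=\sum_w\big(1-\mathbf Ee^{-h|U_w|}\big).$$
So $F$ is increasing and concave, $F(0)=0$, and $F'\le2N^2\le n^2$.

Seeding a reservoir node $v$ adds $\sum_w\mathbf E[\mathbf 1\{v\in U_w\}e^{-h|U_w|}]$, which equals $F'(h)/N$ by symmetry. For $h\ge4K/N$, concavity gives $F'(h)\le F(h)/h\le N^2/(2K)$.

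For the lower bound, counting live paths gives $\mathbf EY\le Nh\sum_{j\ge0}\omega^j=NhL$. At $h_1=8K/N$ this yields
$$F(h_1)\le8KL+N\cdot\frac{8KL}{40KL}\le\frac N4.$$
At $h_2=4800K/N$, Lemma 2 gives $Y\ge40KL$ with probability at least $1-n^{-2}$. Hence $F(h_2)\ge(1-n^{-2})(1-1/e)N\ge N/2$. By concavity, every $h\le h_1$ satisfies $F'(h)\ge N/(4h_2)=N^2/(19200K)$. ∎

## B Proof of Lemma 4

**(a)** Let $\bar\sigma$ be the spread when all strong edges are live. It is monotone and submodular, and $|\sigma-\bar\sigma|\le n^{-5}$.

We claim that adding one node to a legal set raises $\bar\sigma$ by at most $N/(2K)$. For a reservoir node this is Lemma 3, and an audience node adds at most $1$. Any other node newly activates at most $L+2+d$ nodes outside the reservoir and audience. Indeed, the igniter, all bonus nodes and all but $d$ code nodes are already active. It also raises $h$ by at most $2d/n^2$. Its gain is therefore at most $L+2+3d\le N/(2K)$.

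An illegal set $S$ misses $r\ge1$ slots. Choose a legal set $S'$ that uses a member of $S$ in each slot that $S$ meets. Then $|S\setminus S'|\le r$. All $rB$ bonus nodes of the missed slots are active under $S\cup S'$, and at most $r$ of them are active under $S$. Thus
$$\bar\sigma(S)+r(B-1)\le\bar\sigma(S\cup S')\le\bar\sigma(S')+\frac{rN}{2K}.$$
Since $B-1-N/(2K)\ge2$, we obtain $\sigma(S)\le\sigma(S')-1$.

**(b)** At $\phi=0$, translations of $\mathbb F_q^2$ and exchanges of the two signs at any index $i$ are weight-preserving automorphisms. They act transitively on legal sets, so all legal sets have the same spread $\sigma_0$ at $\phi=0$. Let $h^*$ be the common outside weight in a legal regular round at $\phi=0$.

Given the states of the strong edges, $\phi$ affects the spread only by shifting the argument of $F$. By Lemma 1, the shift is $L\langle x,\phi_a\rangle$ in a regular round. In every round its absolute value is at most $n^2\epsilon$. Let $\rho\ge1-n^{-6}$ be the probability of a regular round. Using $F'\le n^2$,
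$$\Big|\sigma(S(a,x))-\sigma_0-\rho\big[F(h^*+L\langle x,\phi_a\rangle)-F(h^*)\big]\Big|\le n^{-2}\epsilon.$$
These arguments of $F$ lie in $[4K/N,8K/N]$. By Lemma 3, the difference in (b) is at least
$$\frac{\rho LN^2\Delta}{19200K}-2n^{-2}\epsilon\ge\frac{LN^2\Delta}{20000K}.\qquad∎$$

## C Proof of Lemma 5

Change the priors of the $d$ coordinates of $\phi_a$ one at a time. It suffices to fix all entries of $\phi$ except $z=\phi_{a,i}$, and to show that changing the prior of $z$ changes the probability of $\mathcal E$ by at most $4\cdot2^{-k}$. All expectations below are taken at $z=0$.

Only the trials of reservoir nodes depend on $z$. Such a trial has hazard $H+bz$, where $b=b_{a,i}(X)$ and $H\ge H^0/2$. Its likelihood ratio with respect to $z=0$ is
$$r(z)=e^{-bz}\ \text{ on failure},\qquad r(z)=\frac{1-e^{-H-bz}}{1-e^{-H}}\ \text{ on success}.$$
Extend these expressions to complex $z$. For $|z|\le2\epsilon$ we have $|bz|\le1$, and a direct calculation gives
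$$\mathbf E\big[|r(z)|^2\mid\text{past}\big]=1+\frac{|e^{-bz}-1|^2}{e^H-1}\le\exp\left(\frac{8b^2|z|^2}{H^0}\right).$$

Let $\Lambda(z)$ be the product of these ratios over the history. Each step has at most $N$ such trials. They are conditionally independent, and the charge of the step is determined before their outcomes. Successive conditioning therefore gives
$$\mathbf E\big[|\Lambda(z)|^2e^{-8|z|^2J_a}\big]\le1.$$

Define $f(z)=\mathbf E[\Lambda(z)\mathbf 1_{\mathcal E}]$. There are finitely many histories, so $f$ is entire. For real $|z|\le\epsilon$, it is the probability of $\mathcal E$ at parameter $z$, since the algorithm's own randomization cancels in the likelihood ratio. As $J_a\le I$ on $\mathcal E$, the Cauchy–Schwarz inequality gives
$$|f(z)|\le e^{4|z|^2I}\le e^{1/2}<2\qquad\text{for }|z|\le2\epsilon.$$

By Cauchy's estimates, $f$ differs on $[-\epsilon,\epsilon]$ from its Taylor polynomial of degree $k$ by at most $2\sum_{j>k}2^{-j}=2\cdot2^{-k}$. This polynomial has the same mean under both priors, which proves the claim. ∎

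## D Proof of Theorem 2

For either kind of feedback, let $P_{\theta,S}$ be the law of the observation. Define
$$Z=\nabla_\theta\ln P_{\theta,S},\qquad M(S)=\mathbf E[ZZ^\top],\qquad M(\pi)=\mathbf E_{S\sim\pi}M(S).$$
Under edge-level feedback, we regard each observed edge as a separate trial. In both cases $Z$ is a sum over trials of terms with conditional mean zero. Also, $\nabla\sigma(S)=\mathbf E[|A|\,Z]$ lies in the range of $M(S)$.

Put $\mathcal V=n^3$ for node-level feedback and $\mathcal V=3n^3/K$ for edge-level feedback.

### D.1 A Variance Bound

**Lemma 6.** *Let $\pi$ be a distribution over seed sets. For edge-level feedback, assume that all coordinates of $\nabla\sigma(S)$ are at most $3n/K$ on the support of $\pi$. Then $\mathbf E_{S\sim\pi}\|\nabla\sigma(S)\|^2_{M(\pi)^+}\le\mathcal V$.*

*Proof for node-level feedback.* Let $w$ be a uniformly random node, and let $U$ be the set of nodes with a live path to $w$. For any direction $\eta\in\mathbb R^E$,
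$$\langle\nabla\sigma(S),\eta\rangle=-n\,\mathbf E\big[\langle Z,\eta\rangle\,\mathbf 1\{U\cap S=\emptyset\}\big].$$
Define two vectors in $\mathbb R^V$ by
$$\eta_U(u)=\sum_{v\in U:\,(u,v)\in E}\eta(u,v),\qquad\alpha_{U,S}(u)=\mathbf 1\{U\cap S=\emptyset\}\Pr[u\in A\mid w,U].$$

Condition on $w$ and on a set $U$ disjoint from $S$. This constrains only edges with heads in $U$, and the cascade never enters $U$. Trials outside $U$ keep their conditional laws, so they contribute mean zero to $Z$. Trials inside $U$ all fail, and together they use each edge from $A$ to $U$ once. Hence
$$\mathbf E[\langle Z,\eta\rangle\mid w,U]=-\langle\alpha_{U,S},\eta_U\rangle.$$

Let $\Sigma_U=\mathbf E_{S\sim\pi}[\alpha_{U,S}\alpha_{U,S}^\top]$. The last identity and Jensen's inequality give
$$\langle\nabla\sigma(S),\eta\rangle=n\,\mathbf E_U\langle\alpha_{U,S},\eta_U\rangle,\qquad\eta^\top M(\pi)\eta\ge\mathbf E_U[\eta_U^\top\Sigma_U\eta_U].$$
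By Cauchy–Schwarz, $\|\nabla\sigma(S)\|^2_{M(\pi)^+}\le n^2\,\mathbf E_U\|\alpha_{U,S}\|^2_{\Sigma_U^+}$. Averaging over $S\sim\pi$ gives $n^2\,\mathbf E_U\operatorname{rank}\Sigma_U\le n^3$.

*Proof for edge-level feedback.* Let $a_u(S)=\Pr[u\in A]$, $a_u(\pi)=\mathbf E_{S\sim\pi}a_u(S)$ and $W_e=\partial\sigma(S)/\partial\theta(e)\ge0$. The matrix $M(\pi)$ is diagonal, with entry $a_u(\pi)(1-p(e))/p(e)$ at $e=(u,v)$.

The quantity $W_e\,p(e)/(1-p(e))=p(e)\,\partial\sigma(S)/\partial p(e)$ is the expected number of active nodes for which $e$ lies on every live path from $S$. For a given node, at most one edge leaving $u$ has this property, and only if $u\in A$. These quantities thus sum to at most $n\,a_u(S)$ over the edges leaving $u$. Therefore
$$\|\nabla\sigma(S)\|^2_{M(\pi)^+}\le\frac{3n}K\sum_{u:\,a_u(\pi)>0}\frac{n\,a_u(S)}{a_u(\pi)}.$$
The average over $S\sim\pi$ is at most $3n^3/K$. ∎

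### D.2 The Algorithm

Let $\mathcal S$ be the family of seed sets, so that $|\mathcal S|\le(n+1)^K$. Put
$$m_j=2^{j-1}\lceil T^{1/3}\rceil,\qquad\iota_j=\ln(4|\mathcal S|T/m_j),\qquad e_j=3\sqrt{\mathcal V\iota_j/m_j}.$$
First play every set $m_1$ times. Let $\mathcal S_1$ consist of the sets whose average reward is within $1/2$ of the best average. Then run phases $j=1,2,\dots$ until the horizon is reached.

1. Play the sets in $\mathcal S_j$ cyclically for $m_j$ rounds, obtaining empirical laws $\hat P_S$. Choose admissible weights $\hat\theta$ that minimize $\max_{S\in\mathcal S_j}\|P_{\hat\theta,S}-\hat P_S\|_1$. In the next two steps, $\sigma$, $Z$ and $M$ are evaluated at $\hat\theta$.
2. Among distributions $\pi$ on $\mathcal S_j$ with all masses at least $1/(2|\mathcal S_j|)$, choose one that minimizes $\max_{S\in\mathcal S_j}\|\nabla\sigma(S)\|^2_{M(\pi)^+}$.
3. Play $m_j$ independent draws from $\pi$, and let $\bar Z$ be the average of their vectors $Z$. Set $\tilde\sigma(S)=\sigma(S)+\nabla\sigma(S)^\top M(\pi)^+\bar Z$.
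4. Let $\mathcal S_{j+1}$ consist of the sets in $\mathcal S_j$ whose estimate $\tilde\sigma$ is within $2e_j$ of the largest.

### D.3 Analysis

In this subsection, $O(\cdot)$ and $\Omega(\cdot)$ may depend on $G$, $K$ and $\kappa$, but not on $T$ or the true weights $\theta$. We take $T$ sufficiently large.

By Hoeffding's inequality, with probability at least $1-1/T$, the family $\mathcal S_1$ contains an optimal set and only sets of gap at most $1$. Assume this from now on.

**Step 1: The pilot estimate.** Fix a phase and write $m=m_j$. Except with probability $e^{-\Omega(m^{1/3})}\le1/(2T)$, we have $\|P_{\hat\theta,S}-P_{\theta,S}\|_1\le m^{-1/3}$ for all $S\in\mathcal S_j$.

Every possible observation has probability $\Omega(1)$. The failure probability of any trial that can occur under $S$ is a conditional probability of $P_{\theta,S}$. So the hazards of all such trials under $\theta$ and $\hat\theta$ differ by $O(m^{-1/3})$.

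Both $P_{\theta,S}(o)$ and $Z(o)$ are smooth functions of these hazards, which are linear in $\theta$ and lie in a compact subinterval of $(0,\infty)$. Taylor's theorem gives
$$P_{\theta,S}(o)=P_{\hat\theta,S}(o)\big(1+\langle Z_{\hat\theta}(o),\theta-\hat\theta\rangle\big)+O(m^{-2/3}).\tag{1}$$
For the same reason, the gradients of $\sigma(S)$ at $\theta$ and $\hat\theta$ differ by $O(m^{-1/3})$.

**Step 2: The design.** We check the edge-level hypothesis of Lemma 6. For $e=(u,v)$, the derivative $W_e$ is the expected number of inactive nodes that would become active if $e$ were made live. So $W_e\le\sigma(S\cup\{v\})-\sigma(S)$.

By submodularity, any set of $K+1$ nodes has a member whose removal loses at most $n/(K+1)$. A set of gap at most $1$ therefore has $W_e\le1+n/(K+1)\le2n/K$ at $\theta$. By Step 1, $W_e\le3n/K$ at $\hat\theta$.

For any distribution $\mu$ on $\mathcal S_j$, let $\pi$ be the equal mixture of $\mu$ and the uniform distribution. Then $M(\pi)\succeq M(\mu)/2$, and Lemma 6 gives $\mathbf E_{S\sim\mu}\|\nabla\sigma(S)\|^2_{M(\pi)^+}\le2\mathcal V$ for either kind of feedback. This expression is linear in $\mu$, and it is convex and continuous over the allowed $\pi$. By the minimax theorem, the chosen design has value at most $2\mathcal V$.

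**Step 3: The estimates.** By (1), the true spread is
$$\sigma(S,\hat\theta)+\langle\nabla\sigma(S,\hat\theta),\theta-\hat\theta\rangle+O(m^{-2/3}).$$
Each summand $\nabla\sigma(S)^\top M(\pi)^+Z$ has second moment at most $2\mathcal V$ under $\hat\theta$. It is thus bounded by $O(1)$, because every possible pair of a played set and an observation has probability $\Omega(1)$.

By (1), its mean under $\theta$ is $\langle\nabla\sigma(S,\hat\theta),\theta-\hat\theta\rangle+O(m^{-2/3})$, and its second moment is at most $3\mathcal V$. Bernstein's inequality and a union bound show that, except with probability $m/(2T)$, all estimates have error at most
$$\sqrt{6\mathcal V\iota_j/m}+O(\iota_j/m+m^{-2/3})\le e_j.$$
Here we used $T^{1/3}\le m\le T$. Call a completed phase *bad* if some error exceeds $e_j$. Given the earlier phases, phase $j$ is bad with probability at most $m_j/T$.

**Step 4: The regret.** The initial stage, its failure event and the first phase cost $O(T^{1/3})$ in total. So does the event that the first phase is bad.

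If phases $1,\dots,j$ are completed and none is bad, an optimal set survives, and all surviving sets have gap at most $4e_j$. Phase $j+1$ then costs at most $16m_je_j$. It is bad with probability at most $2m_j/T$, and in that case the later rounds cost at most $4e_jT$. Hence
$$R(T)\le O(T^{1/3})+24\sum_{j:\,m_j\le T}m_je_j\le O(T^{1/3})+C\sqrt{\mathcal VT\ln(4|\mathcal S|)}.$$
The constant $C$ is absolute because the $m_j$ grow geometrically. Substituting $\mathcal V$ and $\ln|\mathcal S|\le K\ln(n+1)$ proves both bounds for large $T$. ∎
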